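# Two sample test of stationary Gaussian processes without regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax separation boundary for testing the equality of two Toeplitz covariance matrices is derived with no assumption on the spectra. The two laws are compared on $p$ consecutive observations in an affine-invariant divergence, using $N_1\ge N_2$ independent records of arbitrary lengths. Outside two corner cases, the boundary has order $p^{1/2}/N_2+p/N_1$ when $N_1+N_2<p/2$, and the one-sample order $p^{1/2}/N_2$ once $N_1+N_2$ exceeds $p/2$ by a fixed proportion. It does not depend on the lengths at all. Under a polynomial bound on the dynamic range, polylogarithmically many reference records of double length remove the second term, and both the extra length and the replication are needed.

## 1 Introduction

Frequency domain comparison of two stationary series goes back at least to Coates and Diggle (1986). Nonparametric tests were developed by Dette and Paparoditis (2009), among others, and series of unequal lengths were treated by Preuß and Hildebrandt (2013) and Decowski and Li (2015). Minimax results came first for a known white noise null: Ermakov (1994) considered one record, and Butucea and Zgheib (2016) repeated records. For two samples, Nadin, Krivobokova and Enikeeva (2026) build on the estimator of Klockmann and Krivobokova (2024) and report the rate $(n_1^{-1}+n_2^{-1})^{2\eta/(4\eta+1)}$ for spectral densities of Hölder smoothness $\eta$.

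That result assumes spectra that are smooth, bounded, and bounded away from zero. The unknown common spectrum then costs only a constant factor, and imbalance between the samples leaves no trace in the rate. Recordings such as electroencephalograms contain spectral lines, long memory and bands suppressed by filtering. This raises two questions. How different must two arbitrary stationary Gaussian laws be for a test to separate them? What does a longer or larger reference sample contribute? Even for estimation, the relative error problem for ill-conditioned Toeplitz matrices is listed as open by Eldar et al. (2020, Section 2.5).

We show that the unknown spectrum makes the two-sample problem harder than the one-sample problem by a factor of up to $p^{1/2}$. Longer records do not reduce this cost. Independent reference records reduce it at the rate $p/N_1$, until it disappears at a sharp threshold of $p/2$ records. For discrete distributions, a trade-off between unequal sample sizes is known from Bhattacharya and Valiant (2015). The mechanism here is different. It is related to the singular Toeplitz matrices that can make the likelihood unbounded (Fuhrmann and Miller, 1988).

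The main difficulty is to whiten an arbitrarily ill-conditioned vector from far fewer than $p$ records. Our pilot estimator is built from pairwise tests in the manner of Birgé (1983). Its analysis combines the moment method of Barvinok (2002) with the formula of Gohberg and Semencul (1972), which Böck et al. (2023) use for likelihood estimation. The directions that cannot be learned are then removed by a data-driven filter, whose existence comes from the theory of indefinite Toeplitz forms (Iohvidov, Krein and Langer, 1982).

## 2 Problem Statement

For $k=1,2$ we observe $N_k$ records
$$
\mathbf X_{k,1},\dots,\mathbf X_{k,N_k}\sim\mathcal N_{n_k}(0,\Sigma_k),\qquad \Sigma_k=\{\gamma_k(i-j)\}_{i,j=1}^{n_k},
$$
all independent. The auto-covariance functions $\gamma_k$ are arbitrary, subject only to generating nonsingular matrices. We label the samples so that $N_1\ge N_2$, call the first one the reference, and put $N=N_1+N_2$. The sampling scheme of Nadin et al. (2026) is $N_1=N_2=1$.

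Fix $2\le p\le\min\{n_1,n_2\}$, and let $T_k$ be the leading $p\times p$ block of $\Sigma_k$. Write $\mathcal T_p$ for the real symmetric Toeplitz matrices of order $p$, and $\mathcal T_p^+$ for the positive definite ones. For positive definite $A,B$ define
$$
D(A,B)=\big\|(A+B)^{-1/2}(A-B)(A+B)^{-1/2}\big\|_F^2=\sum_i\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2,
$$
where $\lambda_i$ are the eigenvalues of $A^{-1}B$. This divergence is invariant under invertible linear maps of the data. It is comparable to the Kullback–Leibler divergence when the $\lambda_i$ are bounded above and below. For circulant matrices it is the sum of $\tanh^2\{\frac12\log(f_1/f_2)\}$ over the Fourier frequencies, a bounded form of the squared distance between log-spectra.

We test
$$
\mathrm H_0:\gamma_1\equiv\gamma_2\qquad\text{against}\qquad \mathrm H_1:D(T_1,T_2)>\rho .
$$

**Definition 1** (cf. Baraud, 2002). Let $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation boundary $\rho^*$ is the infimum of the $\rho$ for which some possibly randomized test has type I error at most $\alpha$ throughout $\mathrm H_0$ and type II error at most $\beta$ throughout $\mathrm H_1$.

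Trivially $\rho^*\le p$. Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $\alpha$ and $\beta$. We write $\|\cdot\|$ for the operator norm and put $\delta=\min\{\alpha,\beta\}/3$.

## 3 Testing procedure

The reference sample is used to learn a filter and a whitening map, which are then applied to the second sample. Only the first $p$ entries of each record are used.

### 3.1 Data transformation

Identify $\mathbb R^p$ with the space $\mathcal P_p$ of real polynomials of degree less than $p$, and symmetric matrices with quadratic forms. A *filter space* is a subspace $W=b\mathcal P_{p-i}$ with $0\ne b\in\mathcal P_{i+1}$. It consists of the linear statistics that remain available after applying the moving average filter $b$. A *refinement of $W$ of order $j$* is a subspace $bg\mathcal P_{p-i-j}$ with $0\ne g\in\mathcal P_{j+1}$. It has codimension $j$ in $W$.

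Put $s=C_1p/N_1$. We assume $4s<p$, since otherwise the bound $\rho^*\le p$ suffices.

1. **Pilot estimate.** Let $S$ be the sample covariance matrix of $N_0=\lceil N_1/2\rceil$ reference records. For $T,T'\in\mathcal T_p^+$ put
$$
R(T,T')=(T+2T')^{-1}-(2T+T')^{-1},
$$
$$
\Lambda(T)=\sup_{T'\in\mathcal T_p^+}\Big[\big|\operatorname{tr}\{R(T,T')(S-T)\}\big|-\tfrac19D(T,T')\Big].
$$
Choose $\widehat T\in\mathcal T_p^+$ with $\Lambda(\widehat T)\le\inf\Lambda+p/N_0$.

2. **Filtering.** Put $W_0=\mathcal P_p$, $s_r=10^{-4r}s$ and $t_r=3\cdot65^r$. For $r=0,1,\dots$, as long as $s_r\ge1$, let $S_r$ be the sample covariance matrix of $\lceil C_2\log p\rceil$ unused reference records, and put $e_r(W)=\operatorname{tr}\{(\widehat T|_W)^{-1}S_r|_W\}$. Choose a refinement $W_{r+1}$ of $W_r$, of order at most $s_r$, such that
$$
e_r(W_{r+1})-e_r(W')\le t_r(j+s_{r+1})\tag{1}
$$
for every refinement $W'$ of $W_{r+1}$ of order $j\le s_r$. If there is none, take $W_{r+1}=W_r$. Call the final space $\widehat W$.

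3. **Whitening.** Let the columns of $L$ form a $\widehat T$-orthonormal basis of $\widehat W$, and put $\mathbf Y_i=L^{\mathsf T}\mathbf X_{2,i}$.

All choices here and below are given by semialgebraic conditions, so they can be made measurably. Put $\Delta_k=L^{\mathsf T}T_kL-I$. Both matrices lie in the linear space $\mathcal L=L^{\mathsf T}\mathcal T_pL$, which has dimension at most $p$. Given the reference sample, $\mathbf Y_i\sim\mathcal N(0,I+\Delta_2)$.

The lemmas of this section are proved in the Supplementary Material.

**Lemma 1** (Pilot estimate). *There is an absolute constant $C$ such that, for every $T_1\in\mathcal T_p^+$, every $N_0\ge1$ and every integer $q\ge4p$,*
$$
\mathrm P\{D(\widehat T,T_1)>Cq/N_0\}\le e^{-q}.
$$

Lemma 1 allows $\widehat T$ to underestimate the variance by an arbitrary factor in about $p/N_1$ unknown directions. One such direction would dominate any polynomial statistic of the second sample. The filter removes these directions.

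**Lemma 2** (Filtering). *For suitable $C_1,C_2$ and $N_1\ge C\log^2p$, with probability at least $1-2\delta$,*
$$
D(\widehat T,T_1)\le s/4,\qquad \operatorname{codim}\widehat W\le2s,\qquad\|\Delta_1\|_F^2\le10^5s .
$$

### 3.2 Test statistics

Suppose $N_2\ge2$ and put $M=\lfloor N_2/2\rfloor$. Give the symmetric matrices the Frobenius inner product. For an orthogonal projection matrix $P$, let $\Pi_P$ be the orthogonal projection onto $P\mathcal LP$. Put $\Gamma_P=\sum_lA_l^2$, where $(A_l)$ is an orthonormal basis of $P\mathcal LP$. Choose finitely many projections $P_i$ of corank at most $p^{1/2}/M$ and convex weights $w_i$ such that
$$
\sum_iw_i\Gamma_{P_i}\preceq Mp^{1/2}I.\tag{2}
$$
This plays a role similar to the coherence-reducing reweighting of Cohen et al. (2015).

Let $S',S''$ be the sample covariance matrices of two disjoint groups of $M$ vectors $\mathbf Y_i$. With $K=\sum_iw_i\Pi_{P_i}$, define
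$$
Q=\langle S'-I,K(S''-I)\rangle,\qquad
\psi=\mathbf 1\big\{|Q|>5\delta^{-1/2}(10^5s+p^{1/2}/M)\big\}.\tag{3}
$$

**Lemma 3** (Moments). *A choice satisfying (2) exists. Conditionally on the reference sample,*
$$
\mathrm E(Q)\ge D(I,I+\Delta_2)-\frac{2p^{1/2}}M,\qquad
\{\mathrm E(Q^2)\}^{1/2}\le5\Big(\|\Delta_2\|_F^2+\frac{p^{1/2}}M\Big).
$$

### 3.3 Main result

**Theorem 1.**

*(i) The boundary $\rho^*$ is the same for all lengths $n_1,n_2\ge p$.*

*(ii) For all $N_1\ge N_2\ge1$,*
$$
\rho^*\ge\max\Big\{c\,\frac{p^{1/2}}{N_2},\ \Big\lfloor\frac p{2N+1}\Big\rfloor\Big\}.
$$

*(iii) Always $\rho^*\le Cp/N_2$. If $N_2\ge2$ and $N_1\ge C\log^2p$, then*
$$
\rho^*\le C\Big(\frac{p^{1/2}}{N_2}+\frac p{N_1}\Big).
$$

*(iv) If $N_2\ge2$ and $N\ge(1/2+\varepsilon)p$ for some $\varepsilon>0$, then $\rho^*\le C_\varepsilon\,p^{1/2}/N_2$.*

Thus, for $N_2\ge2$ and $N_1\ge C\log^2p$,
$$
\rho^*\asymp\begin{cases}p^{1/2}/N_2+p/N_1,& N<p/2,\\[2pt] p^{1/2}/N_2,& N\ge(1/2+\varepsilon)p.\end{cases}
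$$
The first line also holds whenever $N_1\asymp N_2$, with no lower bound on either number. In particular, with one record from each process, $\lfloor p/5\rfloor\le\rho^*\le p$ however long the records are.

If $\gamma_1$ is known and $N_2\ge2$, the proof shows that the worst-case boundary has order $p^{1/2}/N_2$. The term $p/N_1$ is therefore the cost of not knowing the null spectrum.

**Corollary 1.** *Replace $\mathrm H_1$ by $\mathrm{TV}\{\mathcal N(0,T_1),\mathcal N(0,T_2)\}>\tau$, where $0<\tau<1$. If $N<p/2$, no test has errors at most $\alpha$ and $\beta$, whatever the lengths. If $N\ge(1/2+\varepsilon)p$ and $N_2\ge C_\varepsilon p^{1/2}/\tau^2$, such a test exists.*

Length regains a role when the dynamic range is limited. Let $\rho^*_\kappa$ be the boundary when $\Sigma_1$ and $\Sigma_2$ have condition number at most $\kappa$.

**Theorem 2.** *Let $p=n_2\le n_1$.*

*(i) There is $C'=C'(N,\alpha,\beta)$ such that $\rho_\kappa^*\ge p/C'$ whenever $p\ge C'$ and $\kappa\ge n_1^{C'}$.*

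*(ii) If $n_1=p$, $\kappa\ge p^C$ and $\log p\le N\le cp/\log p$, then $\rho^*_\kappa\ge cp/(2N\log p)$.*

*(iii) If $n_1\ge2p$, $N_2\ge2$ and $N_1\ge C\log^3(\kappa p)$, then $\rho^*_\kappa\le Cp^{1/2}/N_2$. The test needs only polynomially many arithmetic operations.*

For example, take $\kappa=p^C$ and $N_1=N_2\asymp\log^4p$. Doubling the length of the reference records then lowers the boundary by a factor of order at least $p^{1/2}/\log p$.

## 4 Discussion

Two corner cases remain open. When $2\le N_2\ll N_1\ll\log^2p$, our bounds differ by the factor $N_1/N_2$. When $N_2=1$ and $N_1\to\infty$, we have only the lower bound and the trivial upper bound.

The constants have not been optimized, and we do not know whether the test (3) can be computed in polynomial time. The tests behind Theorem 1(iv) and Theorem 2(iii) use only linear algebra. For the design of experiments, Theorem 2 suggests collecting reference data as a moderate number of independent epochs, each about twice as long as the records to be tested.

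## A Appendix

We use the inequality of Carbery and Wright (2001): a nonzero polynomial $F$ of degree $\ell$ in Gaussian variables satisfies
$$
\mathrm P\big[|F|\le x\{\mathrm E(F^2)\}^{1/2}\big]\le C\ell x^{1/\ell}.
$$
Together with Chebyshev's inequality, it gives the following rule.

**Rule (R).** Let $F$ be a polynomial of degree four in Gaussian data, with $\mathrm E(F^2)\le v^2$ under the null and $\mathrm E(F)\ge Cv$ under the alternative. Then the test $\mathbf 1\{|F|>v\delta^{-1/2}\}$ has both errors at most $\delta$.

### A.1 Proof of Theorem 1

*Step 1. Proof of part (i).*

A test for length $p$ applies to longer records. For the converse, we embed the short experiment in the long one.

For a smooth process $\xi$ on $\mathbb R$, put $J(\xi)=\{\xi^{(j)}(0)\}_{0\le j<p}$ and define the matrix $\mathsf B$ by
$$
\mathsf BJ(\xi)=\{(1+\partial)^t(1-\partial)^{p-1-t}\xi(0)\}_{0\le t<p}.
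$$
It is invertible because the polynomials $(1+x)^t(1-x)^{p-1-t}$ form a basis of $\mathcal P_p$.

Let $\xi$ be stationary Gaussian with covariance function $\sum_aw_a\cos(\theta_ax)$, a finite sum with $w_a\ge0$. Since $(1+\mathrm i\theta)/(1-\mathrm i\theta)=e^{2\mathrm i\arctan\theta}$,
$$
\operatorname{Cov}\{\mathsf BJ(\xi)\}_{t,u}=\sum_aw_a(1+\theta_a^2)^{p-1}\cos\{2(t-u)\arctan\theta_a\}.\tag{4}
$$
These matrices form a convex cone. By the spectral representation it is dense in the positive semidefinite part of $\mathcal T_p$, so it contains the interior $\mathcal T_p^+$. For each $T\in\mathcal T_p^+$, fix such a process $\xi_T$ with $\mathsf BJ(\xi_T)\sim\mathcal N(0,T)$.

For $\zeta>0$ and independent standard white noise $Z_t$, put
$$
X_t^\zeta=\xi_T(\zeta t)+\zeta^{p-1/2}Z_t,\qquad
\widetilde X^\zeta_t=\sum_{j<p}\xi_T^{(j)}(0)\frac{(\zeta t)^j}{j!}+\zeta^{p-1/2}Z_t .
$$
The first sequence is stationary. The second can be simulated from one $\mathcal N(0,T)$ vector without knowing $T$. On $0\le t<n_k$ the Taylor remainder is $O(\zeta^p)$ in $L^2$. Conditioning on $\xi_T$ shows that the two laws are within $O(\zeta^{1/2})$ in total variation.

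Moreover, polynomial interpolation gives an invertible linear map, independent of $T$, that sends $(X_t^\zeta)_{t<p}$ to $\mathsf BJ(\xi_T)+O_{L^2}(\zeta^{1/2})$. Hence the divergence between the $p$-dimensional marginals built from $T_1$ and $T_2$ tends to $D(T_1,T_2)$ as $\zeta\to0$.

Now take a test for the long records with errors at most $\alpha,\beta$ at separation $\rho$. Applying it to the simulated records gives tests $\psi_\zeta$ for length $p$. At each fixed null or alternative, the error of $\psi_\zeta$ has limit superior at most $\alpha$ or $\beta$, respectively. A weak-$*$ limit of $\psi_\zeta$ in $L^\infty(\mathbb R^{pN})$ has the required errors, because all the laws have Lebesgue densities.

*Step 2. Proof of part (ii), first term.*

By Step 1 we may take $n_1=n_2=p$. We use the standard random-sign prior (Ingster and Suslina, 2003). For $0\le j\le p/2$, let $P_j$ project onto the sine and cosine of frequency $2\pi j/p$. These matrices are symmetric and circulant, with ranks $r_j\le2$.

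Take $T_1=I$, and compare $T_2=I$ with $T_2=I+\eta\sum_j\pm P_j$, where the signs are independent and uniform and $\eta\le1/2$. Then $D(T_1,T_2)\ge p\eta^2/9$. The mixture likelihood ratio has second moment
$$
\prod_j\frac{(1-\eta^2)^{-r_jN_2/2}+(1+\eta^2)^{-r_jN_2/2}}2\le\exp(CpN_2^2\eta^4).
$$
For $\eta^2=c/(N_2p^{1/2})$, the total variation distance is below $1-\alpha-\beta$. This argument and Step 1 apply equally when $\gamma_1$ is known.

*Step 3. Proof of part (ii), second term.*

Let $h=\lfloor p/(2N+1)\rfloor\ge1$ and $r=Nh$. By Step 1 and Lemma 4(i), $\rho^*$ is nondecreasing in $p$. We may therefore assume $n_1=n_2=p=2r+h$.

Draw independent standard normal $\theta_1,\dots,\theta_r$, shared by all records. For each record, draw its own standard normal $U_a,V_a$ and put
$$
\xi_\theta(x)=\sum_{a=1}^r\{U_a\cos(\theta_ax)+V_a\sin(\theta_ax)\}.
$$
By (4), given $\theta$, the vector $\mathsf BJ(\xi_\theta)$ has a Toeplitz covariance matrix $T_\theta$ of rank at most $p-h$. Stacking the $N$ records gives a polynomial map $\Phi:\mathbb R^{Np}\to\mathbb R^{Np}$ of the $r+2Nr=Np$ normal variables.

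We claim that the Jacobian determinant of $\Phi$ is not identically zero. Put $x_a=\theta_a^2$. Up to signs, the even and odd derivatives of the records form $2N$ vectors
$$
\sum_{a=1}^rc_{l,a}v_l(x_a),\qquad v_l(x)=(1,x,\dots,x^{r+h_l-1}),\qquad l=1,\dots,2N.
$$
Here $c_{l,a}$ is $U_a$ or $\theta_aV_a$ of the relevant record, $h_l$ is $\lceil h/2\rceil$ or $\lfloor h/2\rfloor$, and $\sum_lh_l=r$.

Partition $\{1,\dots,r\}$ into sets $I_l$ of sizes $h_l$. Take distinct $x_a>0$ and $c_{l,a}=\mathbf 1\{a\in I_l\}$. At this point the Jacobian in $(x,c)$ is block diagonal. Its $l$th block has the columns $v_l(x_a)$ for $a\le r$ and $v_l'(x_a)$ for $a\in I_l$. This is a nonsingular confluent Vandermonde matrix, which proves the claim.

In the rest of this step, constants may depend on $N$ and $h$. The least singular value of $\Phi'$ is at least $|\det\Phi'|/\|\Phi'\|^{Np-1}$. By the Carbery–Wright and Markov inequalities, it is below $2\tau$ with probability at most $C\tau^c$. Consider the priors
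$$
\mathrm H_0:\ T_1=T_2=T_\theta+\eta^2I,\qquad
\mathrm H_1:\ T_1=T_\theta+\eta^2I,\quad T_2=T_\theta+\eta I .\tag{5}
$$
Under either mixture, the data are $\Phi$ plus independent noise of expected norm $O(\eta^{1/2})$. Lemma 7 with $\tau=\eta^{1/6}$ gives
$$
\mathrm{TV}(\text{null mixture},\text{alternative mixture})\le C\eta^c.\tag{6}
$$
Under the alternative, $T_1^{-1}T_2$ has the eigenvalue $1/\eta$ on $\ker T_\theta$. Hence $D(T_1,T_2)\ge h(1-\eta)^2/(1+\eta)^2$. Letting $\eta\to0$ gives $\rho^*\ge h$.

*Step 4. Proof of part (iii).*

Compute the pilot estimator from each full sample. By Lemma 1, with probability at least $1-2\delta$, both errors $D(\widehat T_k,T_k)$ are at most $x=Cp/N_2$. By Lemma 4(ii), on this event $D(\widehat T_1,\widehat T_2)\le160x$ under $\mathrm H_0$, and always
$$
D(T_1,T_2)\le80^2\{D(\widehat T_1,\widehat T_2)+2x\}.
$$
Rejecting when $D(\widehat T_1,\widehat T_2)>160x$ proves the first bound.

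For the second bound, condition on a reference sample for which the conclusions of Lemma 2 hold, and put $v=5(10^5s+p^{1/2}/M)$. Under $\mathrm H_0$ we have $\Delta_2=\Delta_1$, so $\mathrm E(Q^2)\le v^2$ by Lemma 3. In general, Lemma 4 gives
$$
D(T_1,T_2)\le D(I+\Delta_1,I+\Delta_2)+4s\le80D(I,I+\Delta_2)+24s .
$$
By Lemma 3, $\mathrm E(Q)\ge Cv$ once $D(T_1,T_2)$ exceeds a large multiple of $v$. By Rule (R), the test (3) has both unconditional errors at most $3\delta$.

If $\gamma_1$ is known, the same argument applies with $L=T_1^{-1/2}$ and $s=0$.

*Step 5. Proof of part (iv).*

Suppose first that a positive definite matrix $G$ satisfies
$$
G\preceq C(T_1+T_2),\qquad\text{and}\qquad G\succeq cT_1\ \text{ under }\mathrm H_0.\tag{7}
$$
Let $S_k',S_k''$ be sample covariance matrices of disjoint groups of $M$ records from sample $k$, all independent of $G$. Let $\Pi$ be the orthogonal projection onto $G^{-1/2}\mathcal T_pG^{-1/2}$, and put
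$$
Q_0=\big\langle G^{-1/2}(S_1'-S_2')G^{-1/2},\ \Pi\{G^{-1/2}(S_1''-S_2'')G^{-1/2}\}\big\rangle .
$$
Then
$$
\mathrm E(Q_0)=\|G^{-1/2}(T_1-T_2)G^{-1/2}\|_F^2\ge C^{-2}D(T_1,T_2).
$$
Under $\mathrm H_0$, each projected factor is centered, and its covariance operator has rank at most $p$ and norm at most $4/(c^2M)$. Hence $\mathrm E(Q_0^2)\le16p/(c^4M^2)$. By Rule (R), separation of order $p^{1/2}/M$ suffices.

It remains to construct $G$. Assume $\varepsilon\le1/2$ and take $M=\max\{1,\lfloor\varepsilon N_2/8\rfloor\}$. Let $G$ be the sample covariance matrix of the remaining $N'=N-4M$ records together with their time reversals. We have
$$
N'\ge(1-\varepsilon/4)N-4,\qquad\lceil p/2\rceil\le(1-\varepsilon)N+1.
$$
The singular values of an $m\times d$ standard Gaussian matrix with $m\ge d$ lie within $d^{1/2}+x$ of $m^{1/2}$, with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Applied to each sample, this gives the first half of (7) with probability at least $1-\delta$.

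Both $G$ and $T_1$ commute with time reversal. Under $\mathrm H_0$, the matrix $T_1^{-1/2}GT_1^{-1/2}$ therefore splits into two white sample covariance matrices, one on the even vectors and one on the odd vectors. Each has dimension at most $\lceil p/2\rceil$ and sample size $N'$. This gives the second half of (7), with $c$ depending on $\varepsilon$ and probability at least $1-\delta$, once $N\ge C_\varepsilon$. For smaller $N$, both $p$ and $N_2$ are bounded, and $\rho^*\le p$ suffices. ∎

### A.2 Proof of Corollary 1

Total variation is continuous and invariant under invertible linear maps, so Step 1 applies to it. It also decreases on passing to marginals. The alternatives in (5) have a variance ratio $1/\eta$, so their total variation distance tends to one uniformly in $\theta$. This proves the first claim.

If $D\le1/4$, all $\lambda_i$ lie in $[1/3,3]$, and Pinsker's inequality gives $\mathrm{TV}^2\le CD$. The same bound is trivial if $D>1/4$. Theorem 1(iv) now gives the second claim. ∎

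### A.3 Proof of Theorem 2

We use Rudelson's (1999) inequality, whose proof by symmetrization and the noncommutative Khintchine inequality applies to any rank. If $A_i$ are independent positive semidefinite $d\times d$ matrices with $\sum_i\mathrm E(A_i)=I$, then
$$
\mathrm E\Big\|\sum_iA_i-I\Big\|\le x+x^2,\qquad x^2=C\log(2d)\,\mathrm E\big(\max_i\|A_i\|\big).\tag{8}
$$

*Step 1. Proof of part (i).*

Write $n=n_1$, and let constants depend on $N$. Apply Step 3 of Section A.1 with $2N$ records and $h=1$, so that the dimension is $p_0=4N+1$. The matrix $T_\theta+\eta^uI$ corresponds to the process $\xi_\theta+\eta^{u/2}\xi_I$, with independent summands.

Put $m=\lfloor p/p_0\rfloor$. For each $1\le j<m/2$, put $\omega_j=2\pi j/m$ and draw an independent vector $\theta^j$. Define a record by
$$
X_t=\sum_j\{\xi_j(\zeta t)\cos(\omega_jt)+\tilde\xi_j(\zeta t)\sin(\omega_jt)\}+\zeta^{p_0-1/2}Z_t .
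$$
Given the $\theta^j$, the processes $\xi_j,\tilde\xi_j$ are independent copies of $\xi_{\theta^j}+\eta^{u/2}\xi_I$, so $X$ is stationary Gaussian. Take $u=1$ for the second sample under the alternative, and $u=2$ otherwise.

Replacing all these processes by their Taylor polynomials of degree $p_0-1$ costs at most $n^C\zeta^{1/2}$ in total variation. By (6), the two mixtures are therefore within $Cm\eta^c+n^C\zeta^{1/2}$. This tends to zero if $\eta$, and then $\zeta$, is a sufficiently negative power of $n$.

With prior probability tending to one, all $|\theta_a^j|\le n$. The condition numbers are then at most $n^C\zeta^{1-2p_0}$.

It remains to bound the divergence from below. Consider a sum of the sines and cosines above with polynomial coefficients of degree below $p_0$. The coefficients are recovered from the values at $0\le t<mp_0$ by a linear map of norm at most $n^C$: interpolate along each residue class modulo $m$, and then invert the discrete Fourier transform. Hence every $\mathsf BJ(\xi_j)$ equals a linear statistic of the first $p$ observations, up to an $L^2$ error $n^C\zeta^{1/2}$.

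Take inner products with unit vectors in $\ker T_{\theta^j}$. This gives at least $m/2-1$ linear statistics with covariance matrix $\eta^uI+O(n^C\zeta^{1/2})$. Taking $\zeta$ to be a smaller power of $n$ if necessary, Lemma 4(i) yields $D(T_1,T_2)\ge(m/2-1)/2$.

*Step 2. Proof of part (ii).*

Choose $h\equiv p\pmod 2$ with $0\le h-cp/(N\log p)\le2$, and put $r=(p-h)/2$. For small $c$, the hypotheses force $p$ to be large and $r\ge p/3$. Let $Z_{i,a}$ have independent standard normal real and imaginary parts, and put
$$
\Psi(\omega,Z)=\Big\{\sum_{a=1}^r\operatorname{Re}(Z_{i,a}e^{\mathrm it\omega_a})\Big\}_{i\le N,\ 0\le t<p}.
$$
First take $\omega_a=\omega_a^0=\pi(2a-1)/(2r)$, and write $z_a=e^{\mathrm i\omega_a^0}$. For $y=(y_i)\in\mathcal P_p^N$, write $y_i=(1+z^{2r})u_i+w_i$ with $u_i\in\mathcal P_h$ and $w_i\in\mathcal P_{2r}$. Since $z_a^{2r}=-1$, differentiation gives
$$
|\Psi'^{\mathsf T}y|^2=r|w|^2+\sum_a\Big[\operatorname{Im}\sum_iZ_{i,a}\{2ru_i(z_a)-z_aw_i'(z_a)\}\Big]^2 .
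$$
The form $\sum_a\{\operatorname{Im}\sum_iZ_{i,a}u_i(z_a)\}^2$ has mean $r|u|^2$. Its summands are independent, with norms at most $h\sum_i|Z_{i,a}|^2$. Since $N\ge\log p$, the expected maximum of these norms is at most $ChN$.

By (8), the form is at least $r|u|^2/2$ for all $u$, with probability as close to one as desired when $c$ is small. If also $|Z|\le p^2$, then
$$
|\Psi'^{\mathsf T}y|\ge\max\{|w|,\ |u|-p^C|w|\},
$$
so the least singular value of $\Psi'$ is at least $p^{-C_3}$.

The second derivatives of $\Psi$ are bounded by $p^C(1+|Z|)$. For standard normal $\theta$ and large $C_4$, the derivative of $\Phi(\theta,Z)=\Psi(\omega^0+p^{-C_4}\theta,Z)$ therefore has least singular value at least $p^{-C_3-C_4}/2$, with probability close to one.

Given $\theta$, the records have a Toeplitz covariance matrix $T_\theta$ of rank at most $p-h$ and norm at most $p^2$. Use the priors (5) with $\eta=p^{-C_5}$ and $C_5$ large. By Lemma 7, the distance between the mixtures is below $1-\alpha-\beta$. The alternatives have $D(T_1,T_2)>h/2$, and all condition numbers are at most $p^C$.

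*Step 3. Proof of part (iii).*

By Step 5 of Section A.1, it suffices to construct $G$ with $T_1/2\preceq G\preceq2T_1$ from half of the reference records. From one record, form $\mathsf H=(X_{i+j})_{0\le i,j<p}$ and $F=p^{-1/2}\mathsf HT_1^{-1/2}$. Then $\mathrm E(F^{\mathsf T}F)=I$.

Let $\mu$ be the spectral measure of $\gamma_1$, put $v(\omega)=(e^{\mathrm it\omega})_{t<p}$, and put $d\nu=v^*T_1^{-1}v\,d\mu$. For $b\in\mathcal P_p$,
$$
b^{\mathsf T}\mathrm E(FF^{\mathsf T})b=p^{-1}\int|b(e^{\mathrm i\omega})|^2d\nu(\omega).
$$
Divide the circle into $p$ equal arcs. For each arc $\mathcal I$, the mass $\nu(\mathcal I)$ is the trace of $T_1^{-1/2}(\int_{\mathcal I}vv^*d\mu)T_1^{-1/2}\preceq I$. By Taylor's formula, $v$ stays on $\mathcal I$ within $p^{1/2}\pi^l/l!$ of a fixed space of dimension $l$. Hence
$$
\nu(\mathcal I)\le\min_l\{l+\kappa p(\pi^l/l!)^2\}\le C\log(\kappa p).
$$
Also,
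$$
\sum_{\mathcal I}\sup_{\mathcal I}|b|^2\le\frac p{2\pi}\int|b|^2+2\int|b||b'|\le Cp\,b^{\mathsf T}b .
$$
Thus $\sigma^2=\max\{1,\|\mathrm E(FF^{\mathsf T})\|\}\le C\log(\kappa p)$.

The Gaussian series inequality (Tropp, 2012) gives $\mathrm P(\|F\|>x)\le2p\,e^{-x^2/(2\sigma^2)}$. By (8), the average $G$ of $\mathsf H^{\mathsf T}\mathsf H/p$ over $\lceil C\log^3(\kappa p)\rceil$ records has the required property with probability at least $1-\delta$. ∎

## B Supplementary Material

### B.1 Properties of the divergence

Write $D_W$ for the divergence between the restrictions of two forms to a subspace $W$.

**Lemma 4.** *For positive definite $A,B,E$:*

*(i) $D_W(A,B)\le D(A,B)\le D_W(A,B)+2\operatorname{codim}W$;*

*(ii) $D(A,E)\le80\{D(A,B)+D(B,E)\}$.*

*Proof.* For (i), choose coordinates with $A+B=I$, and let $P$ be the orthogonal projection onto $W$. Then $D_W=\|P(A-B)P\|_F^2$ and $\|A-B\|\le1$. Deleting one row and one column lowers the squared Frobenius norm by at most two.

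For (ii), take $B=I$ and put $x=D(A,I)+D(I,E)$. Together, $A$ and $E$ have at most $4x$ eigenvalues outside $[1/3,3]$. So both lie between $I/3$ and $3I$ on a subspace $W$ of codimension at most $4x$. On $W$,
$$
D_W(A,E)\le\tfrac94\|A-E\|_F^2\le\tfrac92\big(\|A-I\|_F^2+\|E-I\|_F^2\big)\le72x.
$$
Part (i) adds at most $8x$. ∎

### B.2 Proof of Lemma 1

**Lemma 5** (Polynomial families). *Let $F$ be a symmetric matrix polynomial of degree at most $\ell\ge1$ in $d$ real variables. Let $\mathcal A$ be any set of scalar multiples of values of $F$, with $\|A\|_F\le a$ and $\|A\|\le b$ on $\mathcal A$. Let $S$ be the sample covariance matrix of $m$ standard normal vectors. For every integer $q\ge d\log(e\ell)$, with probability at least $1-e^{-q}$,*
$$
\sup_{A\in\mathcal A}|\operatorname{tr}\{A(S-I)\}|\le C\{a(q/m)^{1/2}+bq/m\},
$$
*where $C$ is absolute.*

*Proof.* As $E$ varies, the functions $A\mapsto\{\operatorname{tr}(AE)\}^q$ span a space of bounded functions on $\mathcal A$. Its dimension satisfies
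$$
H\le\binom{\ell q+d}d\le(e\ell)^d(2q/d)^d\le e^{2q}.
$$
Take a basis $(\phi_i)$, and points $A_1,\dots,A_H$ at which $|\det\{\phi_i(A_j)\}|$ is at least half its supremum. By Cramer's rule, every function $\phi$ in the space satisfies $\sup|\phi|\le2\sum_j|\phi(A_j)|$. Bernstein's moment bound for weighted sums of centered $\chi^2_1$ variables now gives
$$
\mathrm E\sup_{\mathcal A}|\operatorname{tr}\{A(S-I)\}|^q\le2e^{2q}\big[C\{a(q/m)^{1/2}+bq/m\}\big]^q .
$$
Markov's inequality completes the proof. ∎

*Proof of Lemma 1.* The Gohberg–Semencul formula states that the inverse of a matrix in $\mathcal T_p^+$ has the form
$$
\mathsf L(u)\mathsf L(u)^{\mathsf T}-\mathsf L(\tilde u)\mathsf L(\tilde u)^{\mathsf T}.
$$
Here $u=(u_0,\dots,u_{p-1})\in\mathbb R^p$, $\tilde u=(0,u_{p-1},\dots,u_1)$, and $\mathsf L(u)$ is the lower triangular Toeplitz matrix with first column $u$. Thus every $R(T,T')$ is a value of one quadratic matrix polynomial in $2p$ variables.

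If $\lambda_i$ are the eigenvalues of $T^{-1}T'$, those of $T^{1/2}R(T,T')T^{1/2}$ are $(1-\lambda_i)/\{(1+2\lambda_i)(2+\lambda_i)\}$. The denominator lies between $2(1+\lambda_i)^2$ and $\frac94(1+\lambda_i)^2$. With $D=D(T,T')$ and $R=R(T,T')$, this gives
$$
\|T^{1/2}RT^{1/2}\|\le1,\qquad\|T^{1/2}RT^{1/2}\|_F^2\le D,\qquad\operatorname{tr}\{R(T-T')\}\ge\tfrac49D .
$$
Fix $T=T_1$ and apply Lemma 5 to the matrices $T^{1/2}RT^{1/2}/\{(Dq/N_0)^{1/2}+q/N_0\}$. This is allowed because $4p\ge2p\log(2e)$. With probability at least $1-e^{-q}$,
$$
\Lambda(T_1)\le\sup_{D\ge0}\big[C\{(Dq/N_0)^{1/2}+q/N_0\}-D/9\big]\le C'q/N_0 .
$$
Since $R(T',T)=-R(T,T')$,
$$
\tfrac49D(T_1,\widehat T)\le\operatorname{tr}\{R(T_1,\widehat T)(T_1-\widehat T)\}\le\Lambda(T_1)+\Lambda(\widehat T)+\tfrac29D(T_1,\widehat T).
$$
The claim follows from $\Lambda(\widehat T)\le\Lambda(T_1)+p/N_0$. ∎

### B.3 Proof of Lemma 2

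The following is a finite form of the definitization theorem of Iohvidov and Krein. We include its classical fixed point proof.

**Lemma 6.** *If $A\in\mathcal T_m$ has exactly $j<m$ negative eigenvalues, then $A$ is nonnegative on $g\mathcal P_{m-j}$ for some nonzero $g\in\mathcal P_{j+1}$.*

*Proof.* We may assume that $A$ is nonsingular. Otherwise, add a small positive multiple of $I$ and pass to a limit of normalized polynomials $g$.

Multiplication by $z$ is an $A$-isometry from $\mathcal P_{m-1}$ into $\mathcal P_m$. By Witt's extension theorem, it extends to an $A$-isometry $U$ of $\mathcal P_m$. In coordinates where the form is $|x|^2-|y|^2$, the nonnegative subspaces of dimension $m-j$ are the graphs of contractions $\mathbb R^{m-j}\to\mathbb R^j$. The map $U$ acts continuously on this compact convex set. Brouwer's theorem gives a $U$-invariant nonnegative subspace $E$ of dimension $m-j$.

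By counting dimensions, $E$ contains a nonzero $g\in\mathcal P_{j+1}$. By invariance, it contains $zg,\dots,z^{m-j-1}g$. ∎

*Proof of Lemma 2.* Choose $C_1$ so that $D(\widehat T,T_1)\le s/4$ with probability at least $1-\delta$, and work on this event. Let $\nu_W(t)$ be the number of eigenvalues of $T_1|_W$ relative to $\widehat T|_W$ that exceed $t$. It cannot increase when $W$ shrinks.

A Toeplitz form restricted to $b\mathcal P_{p-i}$ is Toeplitz in the basis $b,zb,\dots$. Lemma 6, applied to $\lambda\widehat T-T_1$, therefore gives:

**(F)** Every filter space $W$ has a refinement of order $\nu_W(\lambda)$ on which $T_1\preceq\lambda\widehat T$.

We prove $\nu_{W_r}(t_r)\le s_r$ by induction. It holds for $r=0$, since an eigenvalue above $3$ contributes more than $1/4$ to $D$. Condition on the rounds before $r$, and write $t=t_r$.

*Uniform deviations.* Let $W$ refine $W_r$ and let $W'$ refine $W$, both with order at most $s_r$. For a basis matrix $B$ of $W$, put $G_W=B(B^{\mathsf T}\widehat TB)^{-1}B^{\mathsf T}$. Define
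$$
A=T_1^{1/2}(G_W-G_{W'})T_1^{1/2},\qquad\bar A=A\{I+A/(8t)\}^{-1},\qquad\widetilde S=T_1^{-1/2}S_rT_1^{-1/2}.
$$
Then $e_r(W)-e_r(W')=\operatorname{tr}(A\widetilde S)$. Let $V$ be the $\widehat T$-orthogonal complement of $W'$ in $W$. The nonzero eigenvalues of $A$ are those of $T_1$ relative to $\widehat T$ on $V$. Also $0\preceq\bar A\preceq A$, $\|\bar A\|\le8t$, and both matrices have rank at most $s_r$.

Fix the two orders. By Cramer's rule, $A$ and $\bar A$ are scalar multiples of matrix polynomials of degree at most $Cp^2$ in the at most $2s_r+2$ new filter coefficients. Apply Lemma 5 with $q=\lceil Cs_r\log p\rceil$, $a=8ts_r^{1/2}$ and $b=8t$, and take a union bound over the orders. If $C_2$ is large, then with probability at least $1-\delta/p$, for all pairs $(W,W')$,
$$
|\operatorname{tr}\{\bar A(\widetilde S-I)\}|\le ts_{r+1},\qquad
|\operatorname{tr}\{A(\widetilde S-I)\}|\le ts_{r+1}\ \text{ whenever }\|A\|\le t.\tag{9}
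$$

*Existence of a filter.* By (F), some refinement $W$ of $W_r$ of order at most $s_r$ satisfies $T_1\preceq t\widehat T$. For a refinement $W'$ of $W$ of order $j$, we have $\|A\|\le t$ and $\operatorname{tr}A\le tj$. By (9), this $W$ satisfies (1).

*Effect of the chosen filter.* Let $W=W_{r+1}$ and $\lambda\ge t$, and put $j=\nu_W(\lambda)\le s_r$. Take $W'$ from (F). By (1) and (9),
$$
\operatorname{tr}\bar A\le\operatorname{tr}(A\widetilde S)+ts_{r+1}\le t(j+2s_{r+1}).
$$
An eigenvalue of $A$ above $8t$ contributes more than $4t$ to $\operatorname{tr}\bar A$. Hence $T_1\preceq8t\widehat T$ on a subspace $V'$ of codimension at most $j/4+s_{r+1}/2$ in $V$. By the Cauchy–Schwarz inequality, $T_1\preceq(\lambda+8t)\widehat T$ on $W'\oplus V'$. Therefore
$$
\nu_W(\lambda+8t)\le\tfrac14\nu_W(\lambda)+\tfrac12s_{r+1}\qquad(\lambda\ge t).
$$
Iterating eight times, as in the proof of the John–Nirenberg inequality, gives
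$$
\nu_W(65t)\le4^{-8}s_r+\tfrac23s_{r+1}\le s_{r+1}.
$$
This completes the induction.

*Conclusion.* There are at most $1+\log p\le p$ rounds. They use $O(\log^2p)$ records and all succeed with probability at least $1-\delta$. The final codimension is at most $\sum_rs_r\le2s$. Finally, $\nu_{\widehat W}(t_r)\le s_r$ for every $r\ge0$, so
$$
\|\Delta_1\|_F^2\le16D(\widehat T,T_1)+\sum_{r\ge0}s_rt_{r+1}^2\le4s+\frac{9\cdot65^2\,s}{1-65^2/10^4}\le10^5s .\qquad∎
$$

### B.4 Proof of Lemma 3

Put $h=\lfloor p^{1/2}/M\rfloor$ and $\gamma=Mp^{1/2}$, so that $\gamma>p/(h+1)$. Suppose that the convex hull of the matrices $\Gamma_P$, over $P$ of corank at most $h$, misses the open convex set $\{\Gamma\prec\gamma I\}$. Separation gives $\Omega\succeq0$ of trace one with $\operatorname{tr}(\Omega\Gamma_P)\ge\gamma$ for all such $P$.

Let $P$ annihilate the top $h$ eigenvectors of $\Omega$. Since $\Gamma_P=P\Gamma_PP$ and $\operatorname{tr}\Gamma_P\le p$, we get $\operatorname{tr}(\Omega\Gamma_P)\le p/(h+1)$, a contradiction. So (2) can be satisfied.

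Write $\Delta=\Delta_2$. Since $\Delta\in\mathcal L$, we have $\Pi_P\Delta=P\Delta P$. Lemma 4(i) gives
$$
\mathrm E(Q)=\sum_iw_i\|P_i\Delta P_i\|_F^2\ge D(I,I+\Delta)-2h .
$$
The second moment operator of $S'-I$ is
$$
\mathcal M(A)=\langle\Delta,A\rangle\Delta+\frac2M\{A+(\Delta A+A\Delta)+\Delta A\Delta\},
$$
and $\mathrm E(Q^2)=\|K^{1/2}\mathcal MK^{1/2}\|_{\mathrm{HS}}^2$. We bound the four terms separately, using $0\preceq K\preceq\mathrm{Id}$ and $\operatorname{tr}K\le p$.

- The rank-one term contributes at most $\|\Delta\|_F^2$.
- The identity contributes at most $p^{1/2}$.
- By (2), the map $A\mapsto\Delta A+A\Delta$ contributes at most $2\{\sum_iw_i\operatorname{tr}(\Gamma_{P_i}\Delta^2)\}^{1/2}\le2\gamma^{1/2}\|\Delta\|_F$.
- The map $A\mapsto\Delta A\Delta$ contributes at most $\|\Delta\|_F^2$.

Thus
$$
\{\mathrm E(Q^2)\}^{1/2}\le\|\Delta\|_F^2+\frac2M\big(p^{1/2}+2\gamma^{1/2}\|\Delta\|_F+\|\Delta\|_F^2\big)\le5\Big(\|\Delta\|_F^2+\frac{p^{1/2}}M\Big).\qquad∎
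$$

### B.5 Perturbations of smooth images

The last lemma is a standard integration by parts estimate; compare Bogachev, Kosov and Zelenov (2018).

**Lemma 7.** *Let $\Phi:\mathbb R^d\to\mathbb R^{d'}$ be twice continuously differentiable, and put $\sigma(z)=\min_{|y|=1}|\Phi'(z)^{\mathsf T}y|$. Let $Z$ be standard normal, and let $E$ be a random vector independent of $Z$. For $\tau>0$,*
$$
\mathrm{TV}\{\Phi(Z)+E,\Phi(Z)\}\le\mathrm P\{\sigma(Z)<2\tau\}+Cd\,\mathrm E|E|\,\big\{\tau^{-1}+\tau^{-2}\mathrm E\|\Phi''(Z)\|\big\}.
$$

*Proof.* Condition on $E=e$. Put $\chi=\min\{1,(\sigma/\tau-1)_+\}$ and $u=\chi\,\Phi'^{\mathsf T}(\Phi'\Phi'^{\mathsf T})^{-1}e$. The field $u$ is locally Lipschitz, with
$$
\Phi'u=\chi e,\qquad|u|\le|e|/\tau,\qquad\|u'\|\le C|e|\,\|\Phi''\|/\tau^2.
$$
For smooth compactly supported $f$ with values in $[0,1]$, Gaussian integration by parts gives
$$
\frac d{dx}\mathrm E\{\chi f(\Phi+xe)\}=\mathrm E\big[f(\Phi+xe)\{\langle u,Z\rangle-\operatorname{div}u\}\big].
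$$
Integrate over $0\le x\le1$, and bound the contribution of $1-\chi$ by $\mathrm P(\sigma<2\tau)$. ∎
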